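# Exact Bases for Unlearning G-Invariances, and a Converse to Solomon's Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be made to keep the symmetries that its data do not refute, by expanding its weights in a basis sorted by invariance and penalizing the coordinates in use. Such a penalty counts invariances correctly only if the invariant weights of every candidate group form a coordinate subspace. We determine the families of involutions, such as flips and swaps, for which a basis with this property exists on tensors of every order. The answer depends only on the orders of the pairwise products: each component of the resulting Coxeter diagram must be of finite type or be a single edge labelled ∞. The obstruction is always visible in a dimension count, which gives a converse to Solomon's alternating sum formula. We also show that pairwise information no longer decides the question once one candidate group has order four. Finally, for all swaps of a sequence of length $n$, a correct count needs exactly $2^{n-1}$ coordinates per channel instead of $n$.

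## 1 Introduction

Sparsity is a convenient way to let a network choose among symmetries. Mouli and Ribeiro (2021) start from finite groups $\mathcal G_1,\dots,\mathcal G_m$. For each set $M$ of indices they construct a space $\mathcal B_M$ whose nonzero vectors are invariant to exactly the groups in $M$. They collect vectors from these spaces until they have a basis, and penalize a neuron according to which coordinates it uses. The network then gives up an invariance only when the training loss calls for it.

They also report a defect. For swaps of sequence positions, two weights can use the same coordinates and have different invariances. *Is the basis to blame, or the symmetries? Which families of symmetries have a basis free of this defect?*

Small examples suggest that the answer is delicate. On sequences of length three, the three swaps fix the planes $w_1=w_2$, $w_2=w_3$ and $w_1=w_3$. These planes share a line, so they are not the coordinate planes of any basis. The swaps $(12),(13),(14)$ have a good basis on sequences, but none on adjacency matrices. The swaps $(12),(23),(34)$ generate the same group and have a good basis on tensors of every order.

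**Contributions.** Theorem 1 classifies the families of orthogonal involutions that have a good basis on all tensors. The involutions need not be reflections, and they may generate an infinite group. For finite Coxeter groups, the existence of such a basis goes back to Solomon. Our main contribution is necessity: no additional relations among the involutions can repair a diagram that fails the criterion. Corollary 1 draws a consequence for hyperbolic manifolds. Theorem 2 shows that no criterion based on pairs can cover arbitrary finite groups. Proposition 3 computes the cost of the defect for swaps.

## 2 Related Work

**Penalties for invariance.** The spaces $\mathcal B_M$ and the observation of the defect are from Mouli and Ribeiro (2021, Theorem 3 and Appendix F.3). Later methods penalize a norm of the non-invariant part of the weights (Kim et al., 2023; Otto et al., 2023). Those methods need no common basis, and our obstructions do not apply to them.

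**Decompositions by fixed spaces.** Finitely many subspaces are coordinate subspaces of one basis exactly when they generate a distributive lattice (Polishchuk and Positselski, 2005, Chapter 1). Solomon (1966, 1968) proved the alternating sum formula and the corresponding decomposition for finite Coxeter groups. We use a version of his basis from Davis et al. (2006).

The spaces $\mathcal B_M$ also occur in Dymara and Januszkiewicz (2002). The strongest general sufficient condition we know for their sum to be direct is due to Grinbaum-Reizis and Oppenheim (2019, Theorem 2.6). It asks that the matrix with unit diagonal, and minus the cosines of the pairwise angles elsewhere, be positive definite. Theorem 1 shows that this condition is also necessary for involutions acting on the regular representation of a finite group.

**Coset complexes and homology spheres.** The link between such bases and Cohen–Macaulay complexes goes back to Garsia (1980). Babson and Reiner (2004) study the complexes attached to minimal generating sets, particularly sets of transpositions, and Brück (2019) gives a homological criterion for a coset complex to be Cohen–Macaulay. Ferrari (2022) restricts the symmetries of hyperbolic rational homology spheres obtained by colouring right-angled polyhedra. We know of no earlier converse to Solomon's formula for arbitrary families of involutions.

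## 3 Reading Invariances from Coordinates

### 3.1 Groups and weight spaces

A permutation of positions acts on sequences in $\mathbb R^n$, on adjacency matrices in $(\mathbb R^n)^{\otimes2}$, and on higher-order features. We therefore let the weight space vary.

Let $\mathcal G_1,\dots,\mathcal G_m\le O(d)$ be finite groups, and put $S=\{1,\dots,m\}$. For $M\subseteq S$, let $G_M=\langle\mathcal G_i:i\in M\rangle$ and let $K_M$ be its closure. Write $G=G_S$ and $K=K_S$. When $G$ is finite, orthogonality is no restriction and $K=G$.

A *representation* is a continuous, finite-dimensional, real orthogonal representation. For a representation $U$ of $K$, let $U_M$ be the subspace fixed by $G_M$. The map $x\mapsto\langle w,x\rangle+b$ is $G_M$-invariant exactly when $w\in U_M$. The spaces of Mouli and Ribeiro are

$$\mathcal B_M=U_M\cap\Big(\sum_{T\supsetneq M}U_T\Big)^{\perp}.$$

We put $D(U)=\sum_{M\subseteq S}\dim\mathcal B_M$.

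### 3.2 Exact bases

**Definition 1 (Exactness and splitting).** A finite set of nonzero vectors of $U$ is an *exact dictionary* if every $U_M$, including $U_\emptyset=U$, is spanned by some of its members. The family *splits* on $U$ if some basis is an exact dictionary. It is *universally split* if it splits on $(\mathbb R^d)^{\otimes k}$ for every $k\ge0$.

For a basis, it is enough to check the spaces $U_i$. The following elementary facts connect the definition with the penalty.

**Proposition 1 (The spaces $\mathcal B_M$ are optimal).** *The smallest exact dictionary has $D(U)$ elements. The following are equivalent:*

1. *the family splits on $U$;*
2. *$U=\bigoplus_M\mathcal B_M$;*
3. *in some basis, the number of groups $\mathcal G_i$ that fix $w$ depends only on the support of $w$.*

**Lemma 1.** *Splitting passes to subfamilies, direct sums and direct summands. A family is universally split if and only if it splits on every representation of $K$. For finite $G$, this is equivalent to splitting on the regular representation.*

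The proofs are in Appendix A.1. By Proposition 1, if the full construction of Mouli and Ribeiro produces too many vectors, no other basis can remove the defect.

## 4 Coxeter Diagrams for Universal Splitting

### 4.1 Families of involutions

Let $s_1,\dots,s_m\in O(d)$ be distinct elements of order two, and let $\mathcal G_i=\{1,s_i\}$. Write $p_{ij}$ for the order of $s_is_j$, which may be infinite. The *diagram* has vertex set $S$, with an edge labelled $p_{ij}$ whenever $p_{ij}\ge3$. Its Coxeter group $W$ is defined by the relations $(s_is_j)^{p_{ij}}=1$ for finite $p_{ij}$, so $G$ is a quotient of $W$.

A diagram is *spherical* if its Coxeter group is finite. Equivalently, the matrix $\big(-\cos(\pi/p_{ij})\big)_{i,j}$ is positive definite.

**Theorem 1 (Pairwise orders decide universal splitting).** *The following are equivalent.*

**(a)** *The family is universally split.*

**(b)** *For every $J\subseteq S$ and every representation $U$ of $K_J$,*

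$$\dim\{u\in U:s_ju=-u\text{ for all }j\in J\}=\sum_{M\subseteq J}(-1)^{|M|}\dim U_M. \tag{1}$$

**(c)** *Every connected component of the diagram is spherical or is a single edge labelled $\infty$.*

For finite $G$, universal splitting is therefore decided by the positive definiteness of one $m\times m$ matrix. For a finite Coxeter group, (1) is Solomon's formula

$$\operatorname{sgn}=\sum_{M\subseteq S}(-1)^{|M|}\operatorname{Ind}_{W_M}^{W}1.$$

The implication (b)⇒(c) is its converse.

*Idea of the proof.* The proof is in Appendices A.2–A.6. A smallest violation of (c) reduces to the reflection group $W$ of a Euclidean or compact hyperbolic simplex. The difficulty is that $W$ has infinitely many quotients $G$, and all of them must be excluded. We read (1) as a formula for the sizes of the conjugacy classes of the unknown quotient. Exterior powers and counting exclude all but two hyperbolic tetrahedra. For these two, the formula determines enough about the centralizers of involutions to give a contradiction.

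**Corollary 1.** *Let $W$ be the reflection group of a compact Coxeter simplex in $\mathbb X=\mathbb R^n$ or $\mathbb H^n$, with $n\ge2$. If $N$ is a torsion-free normal subgroup of finite index, then $\mathbb X/N$ is not a rational homology sphere.*

The proof is in Appendix A.7. Normality cannot be dropped. There is a rational homology sphere that covers the right-angled dodecahedron orbifold, and hence the tetrahedron $[5,3,4]$ (Garrison and Scott, 2003; see Ferrari, 2022).

### 4.2 Larger groups

It is natural to hope that the groups generated by pairs always decide universal splitting. This fails as soon as one involution is replaced by a Klein four-group.

**Theorem 2 (Pairs do not decide in general).** *There are triples $(\mathcal G_i)$ and $(\mathcal G'_i)$, each with orders $4,2,2$ and each generating a finite group, with the following properties. There are isomorphisms $\mathcal G_i\to\mathcal G'_i$, any two of which extend to an isomorphism $\langle\mathcal G_i,\mathcal G_j\rangle\to\langle\mathcal G'_i,\mathcal G'_j\rangle$. The first triple is universally split and the second is not.*

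The proof in Appendix A.8 uses two finite quotients of the symmetry group of the cubic lattice.

*Limitations.* We do not classify families of arbitrary finite groups. Also, a family that violates (c) may still split on a particular small weight space. It cannot do so if $G$ permutes the coordinates and some coordinate has trivial stabilizer, because the space then contains the regular representation.

## 5 Consequences for Neural Architectures

Theorem 1 also supplies split families whose members are larger groups.

**Proposition 2.** *A universally split family remains so after adding any finite group $G_M$, or any finite subgroup of $O(d)$ normalized by $G$.*

For **image tasks**: The three groups used by Mouli and Ribeiro are universally split. To see this, start with the vertical flip, and add the rotations and then the colour permutations. In contrast, the horizontal flip, the vertical flip and a diagonal flip have pairwise orders $2,4,4$, which violate (c). They have no exact basis on $n\times n$ images for any $n\ge4$, since some pixel then has trivial stabilizer.

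For **sequence and graph tasks**: Describe a family of swaps as the edge set $E$ of a graph on $\{1,\dots,n\}$. A *bond* of a connected graph is a partition of its vertices into two nonempty parts, each inducing a connected subgraph.

**Proposition 3 (Swaps).** *Let $E$ be connected.*

1. *$D(\mathbb R^n)$ is one more than the number of bonds. For all $\binom n2$ swaps it is $2^{n-1}$.*
2. *The family splits on $\mathbb R^n$ if and only if $E$ is a tree.*
3. *It splits on $(\mathbb R^n)^{\otimes2}$ if and only if $E$ is a path, and it is then universally split.*

Both propositions are proved in Appendix B. The sequence experiments of Mouli and Ribeiro use all swaps with $n=10$. Their basis has 10 vectors per channel, while an exact dictionary needs 512.

## 6 Conclusion

We asked when the invariances of a neuron can be read from the support of its weights. For involutions acting on tensors of all orders, the answer is given by finite Coxeter diagrams and infinite dihedral factors. For every other diagram, some dimension count rules out all bases at once. For larger groups, any classification must use relations among three or more of them.

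---

# Supplementary Material

## A Proofs

### A.1 Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Write $I(w)=\{i:w\in U_i\}$. In an exact dictionary, the vectors with $I(w)=M$ must span $U_M$ modulo $\sum_{T\supsetneq M}U_T$. There are therefore at least $\dim\mathcal B_M$ of them. Conversely, downward induction gives $U_M=\sum_{T\supseteq M}\mathcal B_T$, so the union of bases of the spaces $\mathcal B_T$ is exact. This proves the first claim, and shows that conditions 1 and 2 are both equivalent to $D(U)=\dim U$.

Condition 1 clearly implies condition 3. Assume condition 3, and let $L$ be the span of a set of basis vectors. The vectors having exactly this set as support cannot be covered by finitely many proper subspaces of $L$. So one of them has $I(w)=\{i:L\subseteq U_i\}$. Every other vector with this support has at least these invariances, and by condition 3 it has no more. Thus $w\in U_i$ forces every basis vector in the support of $w$ to lie in $U_i$. ∎

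*Proof of Lemma 1.* An exact basis remains exact for a subfamily. The nonnegative number $D(U)-\dim U$ is additive over direct sums, which gives the claims about sums and summands. Every irreducible representation of a closed subgroup of $O(d)$ occurs in some $(\mathbb R^d)^{\otimes k}$, by the Stone–Weierstrass theorem and Schur orthogonality. For a finite group, each also occurs in the regular representation. ∎

### A.2 Proof of Theorem 1: (c)⇒(a)⇒(b)

First let $W$ be a finite Coxeter group, with length function $\ell$ and standard parabolic subgroups $W_M$. Following Davis et al. (2006), put

$$\operatorname{Des}(w)=\{i:\ell(s_iw)<\ell(w)\},\qquad b_w=\sum_{u\in W_{\operatorname{Des}(w)}}uw .$$

The element $w$ is the unique longest element of the coset in this sum, so the $b_w$ form a basis of $\mathbb RW$. Exactly $|W|/2$ elements have $i\in\operatorname{Des}(w)$. Their vectors $b_w$ lie in the fixed space of $s_i$, which has dimension $|W|/2$. So the basis is exact, and a spherical family splits on every representation.

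A family with two members always splits: extend a basis of $U_1\cap U_2$ to bases of $U_1$ and $U_2$, and extend their union to a basis of $U$.

Now assume (c), with components $C_1,\dots,C_r$, and let $U$ be a representation of $K$. Let $\mathcal A_a\subseteq\operatorname{End}(U)$ be the span of $G_{C_a}$, on which $K_{C_a}$ acts by left multiplication. Different components commute, so

$$\mathcal A_1\otimes\dots\otimes\mathcal A_r\otimes U\to U,\qquad a_1\otimes\dots\otimes a_r\otimes u\mapsto a_1\cdots a_ru$$

is a surjection of representations of $\prod_aK_{C_a}$, where the last tensor factor carries the trivial action. A tensor product of exact bases of the $\mathcal A_a$, and any basis of the last factor, is exact. Since $U$ is a summand of this tensor product, (a) follows.

Assume (a). Each subfamily $J$ is universally split, so each representation $U$ of $K_J$ has an exact basis. The left side of (1) is the codimension of $\sum_{j\in J}U_j$. This is the number of basis vectors lying in no $U_j$, and inclusion–exclusion gives (1).

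### A.3 Proof of Theorem 1: reducing (b)⇒(c) to simplices

Assume (b), which passes to subfamilies. Let $\mu_M$ be the Haar probability measure of $K_M$, and put $\mu=\mu_S$. Let $\varepsilon:K\to\{\pm1\}$ be the continuous character with $\varepsilon(s_i)=-1$ for all $i$, if there is one. Otherwise let $\varepsilon$ be the zero function. We claim that

$$\int_X\varepsilon\,d\mu=\sum_{M\subseteq S}(-1)^{|M|}\mu_M(X) \tag{2}$$

for every conjugation-invariant set $X\subseteq K$ that is closed or open.

Indeed, apply (1) to a complex representation regarded as a real one. This gives $\int f\varepsilon\,d\mu=\sum_M(-1)^{|M|}\int f\,d\mu_M$ for its character $f$. By the Peter–Weyl theorem, the identity holds for all continuous class functions. The indicator of a closed invariant set is a bounded pointwise limit of such functions, and open sets follow by taking complements.

**Three generators.** Apply (2) to a subfamily $J=\{i,j,k\}$, with $X=\{1\}$. With the convention $1/\infty=0$, and with $\varepsilon_J$ the function $\varepsilon$ of this subfamily, we get

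$$\frac1{p_{ij}}+\frac1{p_{ik}}+\frac1{p_{jk}}-1=\frac{2(1+\varepsilon_J(1))}{|K_J|}\ge0. \tag{3}$$

If $p_{ij}=\infty$, this forces $p_{ik}=p_{jk}=2$ for all other $k$. So every edge labelled $\infty$ is a whole component.

**A minimal counterexample.** If (c) fails, we may therefore pass to a subfamily whose diagram has finite labels and is not spherical, although all its proper subdiagrams are.

We use Lannér's classification (Davis, 2008, Section 6.9). It says that $W$ is then the reflection group of a compact simplex in $\mathbb R^n$ or $\mathbb H^n$, where $n=m-1\ge2$. In the Euclidean case $W$ is an irreducible affine Weyl group. In the hyperbolic case $n\le4$, and the possibilities are the triangles with $\sum_{i<j}1/p_{ij}<1$, the nine tetrahedra listed in A.6, and the five 4-simplices listed in A.5. The hyperbolic triangles contradict (3).

Let $\pi:W\to G$ be the quotient map, with kernel $N$. We use $s_i$ for the generators of both groups. By the definition of $p_{ij}$, the map $\pi$ is injective on $W_M$ whenever $|M|\le2$. A *mirror* is the fixed hyperplane of a reflection in $W$.

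**Lemma 2.** *No nontrivial element of $N$ fixes a subspace of codimension two pointwise. If $g\in N$ and $P$ is a mirror with $gP\cap P\neq\emptyset$, then $gP=P$.*

*Proof.* A subspace of codimension two contains a point lying in no face of the tiling of codimension three or more. The stabilizer of this point is conjugate to some $W_M$ with $|M|\le2$, so it meets $N$ trivially.

Let $r$ be the reflection in $P$. If $gP$ and $P$ are distinct and meet, then $(grg^{-1})r$ is a nontrivial element of $N$ that fixes their intersection pointwise. This contradicts the first claim. ∎

### A.4 Euclidean simplices

Let $Q$ be the translation lattice of $W$. The finite group $W/Q$ acts faithfully and irreducibly on $L=\mathbb R^n$. Let $\alpha_1,\dots,\alpha_m$ be the normals of the facets of the simplex. Any $n$ of them are independent.

We first find $k$ with $0<k<n$ such that $\bigwedge^kL$ is a representation of $K$. Maxwell (1998) describes the normal subgroups of $W$ in full, but the following is enough here.

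*Suppose $G$ is infinite.* Then $N\cap Q$ has infinite index in $Q$, so it is trivial by irreducibility. Thus $N$ centralizes $Q$. Since $Q$ is its own centralizer in $W$, we get $N=1$. The closure $\overline Q\le K$ is abelian and normal, so $\overline Q\cap W=Q$. Also $K=\overline QW$. Hence $K/\overline Q\cong W/Q$, and we take $k=1$.

*Suppose $G$ is finite.* Then the inequality in (3) is strict, so $n\ge3$. By Lemma 2, the linear part of any $g\in N$ sends each $\alpha_i$ to $\pm\alpha_i$. The diagram is connected, so the signs agree and the linear part is $\pm1$. We take $k=2$.

Put $U=\bigwedge^kL$. The involution $s_i$ has fixed space $\bigwedge^k(\alpha_i^\perp)$, and it negates $\eta$ exactly when $\alpha_i\wedge\eta=0$. Since $k<n$, the left side of (1) for $J=S$ is zero.

For $M\ne S$ we have $\dim U_M=f(|M|)$, where $f(j)=\binom{n-j}{k}$ is a polynomial of degree $k<m$. On the other hand, $U_S=0$ while $f(m)=\binom{-1}{k}=(-1)^k$. The $m$-th finite difference of $f$ vanishes, so the right side of (1) equals $-(-1)^{m+k}$. This is a contradiction.

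### A.5 Hyperbolic 4-simplices

Here $m=5$. Let $M\ne S$ and $g\in N\cap W_M$. If $M\cup\{j\}\ne S$, then $g$ fixes a point of the mirror of $s_j$, so $g$ commutes with $s_j$ by Lemma 2. The centre of $W$ is trivial. It follows that $N\cap W_M=1$ for $|M|\le3$, and that $N\cap W_M$ is central in $W_M$ for $|M|=4$.

Write $k_M=|N\cap W_M|$. Taking $X=\{1\}$ in (2) gives

$$\frac{1+\varepsilon(1)}{|K|}=\chi+\sum_{|M|=4}\frac{k_M-1}{|W_M|},\qquad \chi:=\sum_{M\ne S}\frac{(-1)^{|M|}}{|W_M|}. \tag{4}$$

The table gives $\chi$ for the five diagrams, together with a chosen subdiagram $P$ on four vertices. Brackets list the labels along a path, and $3^{1,1}$ denotes a final fork into two edges labelled 3.

| Diagram | $\chi$ | $W_P$ and its order | $c=\chi\lvert W_P\rvert$ |
|---|---|---|---|
| $[5,3,3,3]$ | $1/14400$ | $H_4$, 14400 | $1$ |
| $[5,3,3,4]$ | $17/28800$ | $H_4$, 14400 | $17/2$ |
| $[5,3,3^{1,1}]$ | $17/14400$ | $H_4$, 14400 | $17$ |
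| $[5,3,3,5]$ | $13/7200$ | $H_4$, 14400 | $26$ |
| cycle $(4,3,3,3,3)$ | $11/5760$ | $F_4$, 1152 | $11/5$ |

Since $\chi>0$, the group $K=G$ is finite. The centres of $H_4$ and $F_4$ are $\{\pm1\}$, so $k_P\in\{1,2\}$. Multiplying (4) by $|G_P|=|W_P|/k_P$ gives

$$\frac{1+\varepsilon(1)}{[G:G_P]}=\frac{c+k_P-1}{k_P}+\sum_{|M|=4,\ M\ne P}(k_M-1)\frac{|G_P|}{|W_M|}. \tag{5}$$

The first term on the right is $c$ or $(c+1)/2$, and so is at least 1. The left side must therefore be 1 or 2. This excludes the three middle rows.

In the first and last rows, $|G_P|\ge576$, and every other $W_M$ with $|M|=4$ has order at most 384. A nonzero term of the final sum would be at least $3/2$, so that sum vanishes. In the last row the right side is now $11/5$ or $8/5$, which is impossible.

In the first row, $P=\{1,2,3,4\}$ and (5) gives $[G:G_P]=1+\varepsilon(1)\le2$. Thus $G_P$ is normal. It contains $s_5$, which is conjugate to $s_4$. Hence $G=G_P$ and $\varepsilon=0$. However, the determinant on $H_4$ is trivial on $-1$, so it descends to a character of $G$. This character equals $-1$ on $s_1,\dots,s_4$, and also on the conjugate $s_5$. So $\varepsilon\ne0$, a contradiction.

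### A.6 Hyperbolic tetrahedra

Here $m=4$. Call an element of $W$ *even* or *odd* according to whether it preserves or reverses orientation. Let $u_M$ be the uniform probability measure on $W_M$, and define

$$\omega=\sum_{M\ne S}(-1)^{|M|+1}u_M,\qquad \nu=(1-\varepsilon)\mu .$$

We call $\omega(A)$ the *weight* of a subset $A\subseteq W$. The weights of conjugacy classes are a special case of the complete Euler characteristic of Brown (1982), up to sign. We compute them directly.

Equation (2) now reads

$$\nu(X)=\omega(\pi^{-1}X). \tag{6}$$

The measure $\nu$ is nonnegative, and its total mass is $\omega(W)=4-6+4-1=1$.

**Step 1: Even classes have weight zero.** Let $A\subseteq W$ be a conjugation-invariant set of even elements. By A.2, formula (2) holds for each finite Coxeter group $W_T$. It gives $u_T(A)=\sum_{M\subseteq T}(-1)^{|M|}u_M(A)$. For fixed $M\ne S$ we have $\sum_{M\subseteq T\ne S}(-1)^{|T|+1}=1$. Therefore

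$$\omega(A)=\sum_{M\ne S}(-1)^{|M|}u_M(A)=-\omega(A),$$

and $\omega(A)=0$.

**Step 2: Only two diagrams survive.** Call $W_M$ a *vertex group* if $|M|=3$. It is a finite subgroup of $O(3)$. Each of its odd elements is a reflection, the central inversion $-1$, or an element whose square is a nontrivial rotation. Elements of the last two kinds fix a single point. They therefore lie in no other proper standard parabolic subgroup, and each has weight $1/|W_M|$.

Let $\rho_M$ be the proportion of $W_M$ consisting of odd elements of the third kind. Subtracting the number of reflections and central inversions from $|W_M|/2$ gives the following values.

| $W_M$ | $H_3$ | $B_3$ | $A_3$ | $I_2(5)\times A_1$ | $A_2\times A_1$ | $B_2\times A_1$ | $A_1^3$ |
|---|---|---|---|---|---|---|---|
| order | 120 | 48 | 24 | 20 | 12 | 16 | 8 |
| reflections | 15 | 9 | 6 | 6 | 4 | 5 | 3 |
| contains $-1$ | yes | yes | no | no | no | yes | yes |
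| $240\rho_M$ | 88 | 70 | 60 | 48 | 40 | 30 | 0 |

By Lemma 2, no nontrivial rotation lies in $N$. So (6) and Step 1 give

$$\nu\{x:x^2\ne1\}=\sum_{|M|=3}\rho_M .$$

The nine diagrams give these sums.

| Diagram | $240\sum\rho_M$ |
|---|---|
| $[3,5,3]$ | $88+88+40+40=256$ |
| $[5,3,5]$ | $88+88+48+48=272$ |
| cycle $(4,3,3,3)$ | $70+70+60+60=260$ |
| cycle $(5,3,3,3)$ | $88+88+60+60=296$ |
| cycle $(4,3,4,3)$ | $4\cdot70=280$ |
| cycle $(5,3,4,3)$ | $88+88+70+70=316$ |
| cycle $(5,3,5,3)$ | $4\cdot88=352$ |
| $[5,3,4]$ | $88+70+48+30=236$ |
| $[5,3^{1,1}]$ | $88+88+60+0=236$ |

Since $\nu$ is a probability measure, the first seven are impossible. For the last two,

$$\nu\{x:x^2=1\}=\frac4{240}. \tag{7}$$

**Step 3: $G$ is finite.** Every element of a vertex group has order dividing 60. So the open set $\{x:x^{60}\ne1\}$ is $\nu$-null. Haar measure has full support and $\varepsilon$ is continuous, so $x^{60}=1$ whenever $\varepsilon(x)\ne1$.

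Suppose an element $\xi$ of the Lie algebra of $K$ is fixed by $\operatorname{Ad}(s_i)$. Taking $x=s_i\exp(t\xi)$ gives $\exp(60t\xi)=1$ for all real $t$, so $\xi=0$. Thus $\operatorname{Ad}(s_i)=-1$ for every $i$.

The subgroup $G^+=\langle s_is_j:i,j\in S\rangle$ has index at most two in $G$, and it centralizes the identity component $K^0$. Hence $G^+\cap K^0$ is central and of finite index in $G^+$. By Schur's theorem, a group whose centre has finite index has a finite commutator subgroup. The abelianization of $G^+$ is also finite, since it is generated by finitely many elements of finite order. So $G$ is finite.

**Step 4: Parity descends to $G$.** Suppose $\varepsilon=0$. Then $\nu$ is uniform on $G$, and $\omega(N)=1/|G|>0$. By Step 1 and Lemma 2, $\omega(N)$ is the total weight of the central inversions in $N$. Each of these has weight at least $1/120$, so $|G|\le120$. By (7), the equation $x^2=1$ then has at most two solutions in $G$. But $1,s_1,\dots,s_4$ are five solutions.

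So $\varepsilon\ne0$ and $N$ consists of even elements. The even elements of a vertex group are rotations, so the vertex groups embed in $G$. We identify them with their images.

For odd $x\in G$, let $C^+(x)$ be the group of even elements commuting with $x$. It has index two in the centralizer of $x$. Applying (6) to the conjugacy class $x^G$ gives

$$\frac1{|C^+(x)|}=\omega\big(\pi^{-1}(x^G)\big). \tag{8}$$

From now on we measure weights in units of $1/240$. By (7) and (8), *each class of odd involutions $t$ in $G$ has the positive weight $240/|C^+(t)|$, and these weights add up to 4.*

We also use a standard fact about dihedral groups.

> (∗) If $t,t'$ are non-conjugate odd involutions, then $tt'$ has even order. The involution $y\in\langle tt'\rangle$ is even. It commutes with $t$, with $t'$, and with every element that commutes with both.

**Step 5: The diagram $[5,3,4]$.** Let $p_{12}=5$, $p_{23}=3$ and $p_{34}=4$. Let $z_H,z_B,z_D$ be the central inversions of $W_{123},W_{234},W_{134}$. The odd involutions in the support of $\omega$ fall into the following classes of $W$. For reflections, the three terms come from $|M|=3,2,1$.

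| Class | $z_H$ | $z_B$ | $z_D$ | $s_1\sim s_2\sim s_3$ | $s_4$ |
|---|---|---|---|---|---|
| Weight | 2 | 5 | 15 | $165-540+360=-15$ | $57-180+120=-3$ |

In $G$ these classes merge into classes of weight at most 4. So $z_D$ must be conjugate to $s_1$, and their weights cancel. Then $z_B$ must be conjugate to $s_4$. The class of $s_4$ has weight 4 if it contains $z_H$, and weight 2 otherwise.

The group $C=C^+(s_4)$ contains a conjugate of the rotation subgroup of $B_3$, which is the symmetric group $\mathbb S_4$. So $|C|\ne60$. It follows that $|C|=120$ and that $z_H$ is not conjugate to $s_4$.

Let $r=s_1s_2$. It has order 5 and commutes with $s_4$ and $z_H$. The elements $s_4r$ and $s_4r^{-1}$ are conjugate in $W_{124}$, which has order 20. All contributions to (8) for $x=s_4r$ are positive, so the right side of (8) is at least $2/20$. Since $C^+(s_4r)$ is the centralizer $C_C(r)$, we obtain $|C_C(r)|\le10$.

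Let $Z$ be the kernel of the action of $C$ on the five cosets of $\mathbb S_4$. No normal subgroup of $\mathbb S_4$ has an automorphism of order 5, so $r$ centralizes $Z$. Hence $5|Z|\le10$. As $\mathbb S_4$ has no normal subgroup of order two, $Z=1$.

Thus $C\cong\mathbb S_5$, and $C_C(r)$ has order 5. But (∗), applied to $z_H$ and $s_4$, gives an involution in $C_C(r)$. This is a contradiction.

**Step 6: The diagram $[5,3^{1,1}]$.** Let $p_{12}=5$ and $p_{23}=p_{24}=3$. Put $H=W_{123}$ and $H'=W_{124}$, with central inversions $z$ and $z'$. Then $H=H^+\times\langle z\rangle$, where the rotation subgroup $H^+$ is the alternating group $\operatorname{Alt}_5$, and similarly for $H'$. The weights are as follows.

| Class | $z$ | $z'$ | $s_1s_3s_4$ | all reflections |
|---|---|---|---|---|
| Weight | 2 | 2 | 30 | $105-360+240=-15$, doubled below |

To fix the reflection entry in our units, we list its terms. The vertex groups $H_3,H_3,A_3,A_1^3$ contribute $30+30+60+90=210$. The six dihedral groups contribute $-6\cdot120=-720$. The four groups of order two contribute $4\cdot120=480$. The weight of the reflections in units of $1/240$ is therefore $\mathbf{-30}$ (the table shows it in units of $1/120$). The total is $2+2+30-30=4$, as (7) requires.

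For the class of $s_1$ in $G$ to have positive weight, it must contain $s_1s_3s_4$ and at least one of $z,z'$. By the symmetry of the diagram, assume that it contains $z$.

We claim that $C^+(z)=Y\times H^+$ for a central subgroup $Y\le G$ of order at most two. If $z$ and $z'$ are conjugate, then $|C^+(z)|=60$, and we take $Y=1$.

Otherwise $|C^+(z)|=|C^+(z')|=120$. Take $y$ from (∗), applied to $z$ and $z'$. It commutes with $r=s_1s_2$. It also normalizes $H^+$, which has index two in $C^+(z)$. The automorphism that it induces is an element of $\operatorname{Aut}(\operatorname{Alt}_5)=\mathbb S_5$ of order at most two that commutes with a 5-cycle, so it is trivial. Thus $y$ centralizes $H$, and $y\notin H^+$. In the same way $y$ centralizes $H'$. These two groups generate $G$, so $Y=\langle y\rangle$ proves the claim.

Since $s_1$ is conjugate to $z$, we have $C^+(s_1)=Y\times A$ with $A\cong\operatorname{Alt}_5$. The element $s_1s_3$ is an involution of this group outside $Y$. Its centralizer in $C^+(s_1)$ therefore has order $4|Y|$, and so equals

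$$Y\times\{1,\ s_1s_3,\ s_1z,\ s_3z\}\subseteq YH .$$

The element $s_1s_4$ lies in this centralizer. Hence $s_4\in YH$ and $G=Y\times H$. This group has no element of order four. But $G$ contains the vertex group $W_{234}\cong\mathbb S_4$, a contradiction.

Every minimal counterexample has now been excluded, and Theorem 1 is proved. ∎

### A.7 Proof of Corollary 1

Put $G=W/N$. Since $N$ is torsion-free, the images of the generators are distinct involutions with the same diagram as $W$. The cells of $\mathbb X/N$ of type $M\ne S$ have dimension $n-|M|$ and form the $G$-set $G/G_M$. The stabilizer of each cell fixes it pointwise.

Suppose $\mathbb X/N$ is a rational homology sphere. It is then orientable, and each $s_i$ reverses its orientation. The Hopf trace formula gives

$$\sum_{M\ne S}(-1)^{n-|M|}\operatorname{Ind}_{G_M}^G1=1+(-1)^n\varepsilon .$$

By Frobenius reciprocity, this is (1) for $J=S$. Every proper subfamily is spherical, so it also satisfies (1). Theorem 1 now implies that $W$ is finite, a contradiction. ∎

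### A.8 Proof of Theorem 2

For three subspaces, expanding the definition of $D$ gives

$$D(U)-\dim U=\dim\big(U_3\cap(U_1+U_2)\big)-\dim(U_{13}+U_{23}). \tag{9}$$

Let $\Gamma$ be the group of isometries of $\mathbb Z^3$. It is the Coxeter group $[4,3,4]$, with generators

$$r_0:x_1\mapsto-x_1,\qquad r_1:x_1\leftrightarrow x_2,\qquad r_2:x_2\leftrightarrow x_3,\qquad r_3:x_3\mapsto1-x_3 .$$

Put $\Gamma_1=\langle r_0,r_3\rangle$, $\Gamma_2=\langle r_1\rangle$, $\Gamma_3=\langle r_2\rangle$ and $\Gamma_{ij}=\langle\Gamma_i,\Gamma_j\rangle$. The groups $\Gamma_{12},\Gamma_{13},\Gamma_{23}$ fix the points $(0,0,\frac12)$, $(0,\frac12,\frac12)$ and $(\frac12,\frac12,\frac12)$, respectively.

Consider the normal subgroups of finite index

$$N=\{x\mapsto\pm x+2v:v\in\mathbb Z^3\},\qquad N'=\{x\mapsto x+v:v\in\mathbb Z^3\}.$$

No nontrivial element of either subgroup fixes a point outside $\mathbb Z^3$. So every $\Gamma_{ij}$ embeds in both quotients. Let $\mathcal G_i$ and $\mathcal G'_i$ be the images of $\Gamma_i$ in $\Gamma/N$ and $\Gamma/N'$, with each quotient realized in its regular representation. The two triples have the required isomorphisms.

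The group $\Gamma/N'$ acts on $U=\mathbb R^3$ by linear parts. Here $U_1=\mathbb Re_2$, $U_2=\{x_1=x_2\}$ and $U_3=\{x_2=x_3\}$. The right side of (9) is $2-1$, so the second triple is not universally split.

Now let $U$ be any representation of $\Gamma/N$, and suppose $u_1+u_2+u_3=0$ with $u_i\in U_i$. Put $q_{12}=0$, $q_{13}=-u_1$ and $q_{23}=u_2$. Let $g\in\Gamma_{ij}$ act affinely on $U$ by

$$u\mapsto q_{ij}+g(u-q_{ij}).$$

The two actions defined on each $\Gamma_i$ agree, because their centres differ by $\pm u_i$. Every Coxeter relation lies within one $\Gamma_{ij}$, so we obtain an affine action of $\Gamma$.

The subgroup $N$ acts by translations. It is generated by the involutions $x\mapsto-x+2v$, so it acts trivially. The action thus factors through a finite group and has a fixed point $q$. Then $q_{ij}-q\in U_{ij}$, and

$$u_3=(q_{13}-q)-(q_{23}-q)\in U_{13}+U_{23}.$$

By (9), the first triple splits on $U$. ∎

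## B Images and Sequences

*Proof of Proposition 2.* The fixed space of $G_M$ is already a coordinate subspace of any exact basis.

Let $F$ be a finite group normalized by $G$. In each tensor power, the fixed space of $F$ and its orthogonal complement are both representations of $K$. The union of exact bases of these two spaces is exact for the enlarged family. ∎

*Proof of Proposition 3.* For $M\subseteq E$, the space $U_M\subseteq\mathbb R^n$ consists of the vectors that are constant on each component of the graph with edge set $M$. In particular, $\dim\mathcal B_E=1$.

Let $M\ne E$. For $e\notin M$, the space $U_{M\cup\{e\}}$ is either $U_M$ or a hyperplane in it. So $\mathcal B_M\ne0$ exactly when all these spaces are the same hyperplane, and then $\dim\mathcal B_M=1$. This happens exactly when all edges outside $M$ join the same two distinct components. Since $E$ is connected, it means that $E\setminus M$ is the set of edges crossing a bond. The complete graph has $2^{n-1}-1$ bonds, which proves part 1.

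Distinct hyperplanes are coordinate hyperplanes of one basis exactly when their normals are independent. The vectors $e_a-e_b$, for $ab\in E$, are independent exactly when $E$ has no cycle. This proves part 2.

For part 3, suppose the family splits on $(\mathbb R^n)^{\otimes2}$. The diagonal matrices form a summand isomorphic to $\mathbb R^n$, so $E$ is a tree. Suppose it contains the edges $12$, $13$ and $14$. The adjacency matrices of the three perfect matchings of $\{1,2,3,4\}$ span a summand for this subfamily. The three swaps permute these matrices as the three transpositions of $\mathbb S_3$, which do not split by part 2. This contradicts Lemma 1.

So no vertex has degree three or more, and $E$ is a path. Conversely, a path has the spherical diagram $A_{n-1}$, and Theorem 1 applies. ∎
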